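# Ridge Regression with One Asymmetric Sketch: The Optimal Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickens (2020) showed that one Frequent Directions (FD) sketch with $m$ rows preconditions $d$-dimensional ridge regression to converge at rate $O(b)$, where $b<1$ is the sketch error divided by the regularizer. We determine how far this can be improved in the same memory. Up to polylogarithmic factors and the word length, the best rate of a preconditioner built in one pass is
$$\min\{b,\sqrt b\}\,(m/d)^{1/4}$$
whenever this is below one. The preconditioner attaining it is randomized and, although the Hessian is symmetric, is not symmetric. Both features are necessary: no symmetric or deterministic preconditioner beats FD by more than a logarithmic factor. Over polylogarithmically many passes, fresh sketches, momentum and all other streaming methods gain at most a further polylogarithmic factor per pass.

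## 1 Introduction

For data $A\in\mathbb R^{n\times d}$, targets $y$ and $\gamma>0$, ridge regression minimizes
$$f(x)=\tfrac12\|Ax-y\|^2+\tfrac\gamma2\|x\|^2 .$$
The solution is $x^\star=H^{-1}A^\top y$, where $H=A^\top A+\gamma I$ is the Hessian. Suppose the rows arrive in a stream and $H$ is too large to store. One can build a small approximate inverse $P$ during the first pass and then iterate
$$x^{(t+1)}=x^{(t)}-P\,\nabla f(x^{(t)}),\qquad x^{(0)}=0, \tag{1}$$
at one pass per step. Since $x^\star-x^{(t)}=(I-PH)^tx^\star$, we call the spectral radius of $I-PH$ the *rate* of $P$.

Dickens (2020), building on Shi and Phillips (2021), obtains $P$ from an $m$-row FD sketch (Liberty, 2013). Let $\Delta_k=\|A-A_k\|_F^2$, where $A_k$ is the best rank-$k$ approximation of $A$ and $k<m$, and put
$$b=\frac{\Delta_k}{(m-k)\gamma}.$$
That paper proves the rate $b/(1-b)$ for $b<1/2$, and the rate $b/(2-b)$ for $b<1$ with Robust FD. In its experiments, one deterministic sketch outperforms random sketches redrawn at every step. This raises two questions.

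1. **One sketch.** What is the best rate of a preconditioner built in one pass with the memory of FD?
2. **Many sketches.** How much is lost by committing to one sketch and to iteration (1)?

The known optimality of FD does not settle the first question. That optimality concerns the spectral *norm*, while convergence depends on the spectral *radius*. Lemma 4 of Dickens (2020) passes from one to the other by matrix similarity, and its conclusion is correct for FD. For other sketches the two can be far apart, and we exploit this gap.

### 1.1 Contributions

Write
$$\lambda=\min\{b,\sqrt b\}\,(m/d)^{1/4}.$$

1. **A faster preconditioner.** We build, in one pass and $O(md\log d)$ words, a preconditioner of rate $\tilde O(\lambda)$ (Theorem 1). It converges for $\gamma$ smaller by nearly a factor $\sqrt{d/m}$ than the FD guarantee allows.
2. **Matching lower bounds.** No one-pass preconditioner does better by more than a polylogarithmic factor (Theorem 3). Symmetric and deterministic ones cannot essentially improve on FD (Theorem 2). Every $t$-pass algorithm, for even $t$, has error at least $(\min\{\lambda,1\}/t^{O(1)})^t$ (Theorem 4).

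In terms of memory, let $\tau=\Delta_k/\gamma$. FD reaches rate $\varepsilon$ with $O((k+1)d+d\tau/\varepsilon)$ words. Our sketch needs
$$\tilde O\Big((k+1)d+\min\big\{\tau^2/\varepsilon^4,\ d^{2/3}(\tau/\varepsilon)^{4/3}\big\}\Big).$$
For example, if $\|A\|_F^2=d^{0.4}\gamma$, then $\tilde O(d)$ words give rate $\tilde O(d^{-0.05})$. Any symmetric or deterministic preconditioner with that rate needs $\tilde\Omega(d^{1.45})$ bits.

### 1.2 Related Work

| One-pass preconditioner | Rate achieved | Lower bound |
|---|---|---|
| Symmetric | $O(b)$ for $b<1$ (Dickens, 2020) | $\Omega(\min\{b,1\})$ |
| Deterministic | $O(b)$ for $b<1$ (Dickens, 2020) | $\Omega(\min\{b/\log d,1\})$ |
| Unrestricted | $\tilde O(\lambda)$ (Theorem 1) | $\tilde\Omega(\min\{\lambda,1\})$ |

*Table 1: Rates with memory about $md$. The lower bounds are Theorems 2 and 3.*

Ghashami et al. (2016) proved that FD is space-optimal for covariance approximation. Our bound for symmetric preconditioners is a simple variant of that fact. Hessian sketches (Lacotte and Pilanci, 2020) and Nyström preconditioners (Frangella et al., 2021) are symmetric, and store about $d$ times the effective dimension.

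Chowdhury et al. (2018) sketch the features instead of the samples. The closest algorithms to ours are those of Wang et al. (2016) and Dereziński et al. (2024), which sketch on both sides. Small two-sided sketches are therefore not new. Those methods use nested iterations that return to the data or to a larger sketch, whereas our $P$ is applied without either.

Kacham and Woodruff (2022) and Ma et al. (2026) prove advantages of fresh sketches within particular solvers. The former also bound from below the oblivious sketch dimension for a particular estimator. Dagan et al. (2019) and Sharan et al. (2019) prove one-pass memory lower bounds for unregularized regression. We know of no earlier memory lower bound for the spectral radius of an arbitrary preconditioner.

**Our Approach.** We sample the rows that FD discards, as Huang (2018) does. We store each sampled row twice with independent noise, as in the double sampling of Zhang et al. (2017). Chen et al. (2021) showed, in a statistical setting, that asymmetric noise perturbs eigenvalues less than symmetric noise. We control the eigenvalues through the characteristic polynomial, following Bordenave et al. (2022).

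For the lower bounds, we show that a fast preconditioner makes $\log\det H$ nearly a polynomial of low degree. We refute this with differences over a cube of inputs, in the spirit of Babai et al. (1992). Theorem 4 uses the reversed ordering familiar from pointer chasing (Nisan and Wigderson, 1993; Guha and McGregor, 2008).

**Paper Outline.** Section 2 fixes the model. Section 3 gives the construction and Section 4 the lower bounds. Full proofs are in the appendices.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^u}=(\mathbb E\|X\|^u)^{1/u}$. The letters $c,C$ denote positive absolute constants, and $d$ exceeds an absolute constant. The relation $\alpha\lesssim\alpha'$ means $\alpha\le(\log d)^{O(1)}\alpha'$, and $\tilde O,\tilde\Omega$ hide the same factors. In lemmas and proofs we rescale so that $\gamma=1$.

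**Frequent Directions.** FD keeps $B\in\mathbb R^{m\times d}$ and emits a stream of *discarded rows*. Their Gram matrix $R$ satisfies (Appendix A)
$$A^\top A=B^\top B+R,\qquad \|R\|\le b\gamma,\qquad \operatorname{tr}R\le mb\gamma. \tag{2}$$

**Streaming model.** Rows arrive with their targets, in the same order in each pass. Upper bounds count real words, as is customary for FD. Lower bounds count the bits kept between rows, and allow arbitrary measurable computation and a free random seed. The output is any function of the final state and the seed.

**Random sketches.** Let $u=2\lceil10\log_2d\rceil$. A *sign sketch* with $\ell$ rows has independent rows, each consisting of $2u$-wise independent uniform signs divided by $\sqrt\ell$. Each row is regenerated from a seed of $O(\log d)$ words.

## 3 Iterative Ridge Regression with an Asymmetric Sketch

The following picture is only intuition. Suppose $R=QQ^\top$ has $O(m)$ nonzero eigenvalues, all about $b$. Estimate it by $(Q+N)(Q+N')^\top$, where $N,N'$ are independent isotropic noise matrices as large as $Q$. The error has norm about $b$, which is no better than FD.

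In a power of the error, however, about half or more of the junctions between consecutive factors pair a noise matrix with something independent of it. Each such junction gains a factor $\sqrt{m/d}$. If $N'=N$, the junction $N^\top N$ gains nothing.

Algorithm 1 implements this idea for every spectrum. Put $s=\lceil\sqrt{md}\,\rceil$ and $L=\lceil\log_2\sqrt{d/m}\,\rceil$.

> **Algorithm 1: Asymmetric sketch of the Hessian**
>
> *Before the pass*, draw the following independent sign sketches.
>
> 1. Draw $\Theta$ with $s$ rows and, for $0\le j\le L$, $\Phi_j$ with $2^js$ rows. Stack $I_d,\Phi_0,\dots,\Phi_L$ into $F\in\mathbb R^{d'\times d}$, so $d'\le9d$. Let $J_j$ be the coordinate projector of $\mathbb R^{d'}$ onto the rows of $\Phi_j$.
> 2. Draw $\Psi_l,\Psi'_l\in\mathbb R^{s\times d'}$ for $1\le l\le s$.
>
> *During the pass:*
>
> 3. Run FD to obtain $B$. With $s$ independent reservoirs, sample discarded rows proportionally to their squared norms. Let $Q=[q_1,\dots,q_s]$ consist of the samples, each scaled to squared norm $\operatorname{tr}R/s$.
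> 4. Do not store $Q$. Keep only $\Theta q_l$, $\Psi_lFq_l$ and $\Psi'_lFq_l$, applying the common scale at the end.
>
> *After the pass*, define the following matrices implicitly.
>
> 5. Let $U$ and $V$ have columns $\Psi_l^\top\Psi_lFq_l$ and $\Psi_l'^\top\Psi'_lFq_l$, respectively.
> 6. Order the eigenvectors of $\Gamma=(\Theta Q)^\top\Theta Q$ by decreasing eigenvalue. For $j<L$, let $\Pi_j$ project onto those with index in $(s2^{-j-1},s2^{-j}]$. Let $\Pi_L$ project onto those with index at most $s2^{-L}$. Put $X=\sum_jJ_jU\Pi_j$.
> 7. With $F^\dagger=(F^\top F)^{-1}F^\top$, return
> $$\tilde H=\gamma I+B^\top B+(F^\top X)(F^\dagger V)^\top .$$

If nothing is discarded, take $Q=0$. The sketch and seeds occupy $O(md\log d)$ words, and the stored data do not depend on $k$ or $\gamma$.

We can apply $\tilde H^{-1}$ in the same space and in polynomial time. Woodbury's identity needs an $s\times s$ core, which is formed one column at a time. Conjugate gradients applies $(F^\top F)^{-1}$ exactly in $O(d)$ additional words.

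Set $\rho=b\sqrt{m/d}$ and $\bar b=\min\{b,1\}$. When $\lambda\le1$, which we assume in this section and Appendix B,
$$\lambda^2=\bar b\rho,\qquad \rho\le\lambda\le\bar b,\qquad \|Q\|_F^2=\operatorname{tr}R\le\rho s,\qquad b\le2^L\rho. \tag{3}$$

Write $F^\top X=Q+N$. The noise $N$ may be large, but it is small along any $s$ or so fixed directions. Call $W$ a *test matrix* if it has at most $d$ columns, $\|W\|\lesssim1$ and $\|W\|_F^2\lesssim s$.

**Lemma 1.** *Let $W$ be a test matrix determined by $A$ and $Q$. With probability $1-O(d^{-15})$, we have $\|W^\top N\|\lesssim\sqrt\rho$ and $\|X\|_F^2\lesssim\rho s$.*

For the noise in the right factor, norm bounds lose too much. The next lemma needs only a Frobenius norm.

**Lemma 2.** *Let $Z$ have independent centred columns $z_1,\dots,z_s$ with $\|z_l^\top v\|_{L^u}\le\sigma\|v\|$ for all complex $v$. Let $K(z)$ be a fixed rational matrix function of the same shape as $Z$, with $\sqrt u\,\sigma\|K(z)\|_F\le1/5$ for all $|z|\ge\beta$. With probability at least $1-3\cdot2^{-u}$,*
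$$|\det(I-Z^\top K(z))-1|\le1/2\qquad\text{for all }|z|\ge2\beta .$$

Together these lemmas exclude large eigenvalues of $H^{-1}(\tilde H-H)$.

**Theorem 1.** *Let $0\le k<m\le d$, and suppose $\varepsilon:=\lambda(\log d)^C\le1$. With probability at least $1-d^{-10}$, the matrix $\tilde H$ is invertible and $P=\tilde H^{-1}$ has rate at most $\varepsilon$. On the same event, for all $y$ and $t$,*
$$\|x^{(t)}-x^\star\|\le d^{O(1)}\varepsilon^t\|x^\star\| .$$

**Remark 1.** The proof shows that the same conclusions hold for every matrix within spectral distance $\gamma\lambda d^{-C}$ of $\tilde H$. The gain therefore does not rest on an exponentially delicate cancellation.

## 4 Lower Bounds on the Rate

In this section an algorithm has $md$ bits of memory, with $m\ge1$ an integer. It must work for every input with $\|A\|_F^2\le mb\gamma$, which is the case $k=0$ of our parametrization.

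An arbitrary $P$ can be huge and far from normal, so its rate says nothing about the first few iterates. It does constrain the determinant.

**Lemma 3.** *For each $P$ and $p\ge2$ there is a polynomial $g_P$ of degree less than $p$ in the entries of $H$ with the following property. Whenever $P$ has rate at most $\varepsilon\le1/2$ for $H$,*
$$|\log\det H-g_P(H)|\le d\varepsilon^p .$$

Cut the stream into $p$ segments. Suppose each segment has two versions, and all $2^p$ combinations lead to the same $P$. The alternating sum over these combinations annihilates $g_P$. It then suffices to show that the same sum for $\log\det H$ is large, with $p$ of order $\log d$.

**Theorem 2.** *Suppose a one-pass algorithm outputs $P$ of rate at most $\varepsilon$.*

*(a) If $P$ is symmetric, the success probability is at least $2/3$, and $m\le d/8$, then $\varepsilon\ge c\min\{b,1\}$.*

*(b) If the algorithm is deterministic and $m\le cd/\log d$, then $\varepsilon\ge c\min\{b/\log d,1\}$.*

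**Theorem 3.** *Let $m\le d/(\log d)^C$. If a one-pass algorithm outputs $P$ of rate at most $\varepsilon$ with probability at least $1-1/d$, then*
$$\varepsilon\ge\min\{\lambda,1\}/(\log d)^C .$$

### 4.1 Beyond a Single Sketch

The hard instance for Theorem 3 is a cycle of random matrices. Opening it into a path gives a bound for all algorithms.

**Theorem 4.** *Let $t\ge2$ be even and $m\le d/t^C$. If a $t$-pass algorithm returns $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$ with probability at least $2/3$, then*
$$\varepsilon\ge\big(\min\{\lambda,1\}/t^C\big)^t .$$

For $\log d\le t\le(\log d)^{O(1)}$, this matches Theorem 1 up to a polylogarithmic factor per pass.

## 5 Conclusion

The FD iteration has essentially the best rate among symmetric preconditioners and among deterministic ones. Dropping both restrictions improves the rate by $(m/d)^{1/4}$ throughout the range $b<1$, and this is the limit up to polylogarithmic factors and the word length.

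Our results concern memory and passes, and we report no experiments. We have not optimized the running time, the logarithms or the prefactor $d^{O(1)}$. The lower bounds do not resolve rates close to one.

## References

- Babai, Nisan and Szegedy (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*.
- Bordenave, Chafaï and García-Zelada (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Relat. Fields*.
- Chen, Cheng and Fan (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.*
- Chen, Gittens and Tropp (2012). The masked sample covariance estimator: an analysis via matrix concentration inequalities. *Information and Inference*; arXiv:1109.1637.
- Chowdhury, Yang and Drineas (2018). An iterative, sketching-based framework for ridge regression. *ICML*.
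- Cohen, Nelson and Woodruff (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*.
- Dagan, Kur and Shamir (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
- Dereziński, Musco and Yang (2024). Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865.
- Dickens (2020). Ridge regression with Frequent Directions: statistical and optimization perspectives. arXiv:2011.03607.
- Frangella, Tropp and Udell (2021). Randomized Nyström preconditioning. arXiv:2110.02820.
- Ghashami, Liberty, Phillips and Woodruff (2016). Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*
- Guha and McGregor (2008). Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*.
- Huang (2018). Near optimal Frequent Directions for sketching dense and sparse matrices. *ICML*.
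- Kacham and Woodruff (2022). Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653.
- Lacotte and Pilanci (2020). Effective dimension adaptive sketching methods for faster regularized least-squares optimization. arXiv:2006.05874.
- Liberty (2013). Simple and deterministic matrix sketching. *KDD*.
- Ma, Li and Drineas (2026). The advantages of fresh sketching for ridge regression. arXiv:2609.38565.
- Nisan and Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Ricard and Xu (2016). A noncommutative martingale convexity inequality. *Ann. Probab.*
- Sharan, Sidford and Valiant (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Shi and Phillips (2021). A deterministic streaming sketch for ridge regression. *AISTATS*.
- Wang, Lee, Mahdavi, Kolar and Srebro (2016). Sketching meets random projection in the dual. arXiv:1610.03045.
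- Zhang, Li, Kara, Alistarh, Liu and Zhang (2017). ZipML: training linear models with end-to-end low precision, and a little bit of deep learning. *ICML*.

## Appendix A: Frequent Directions and Sketch Properties

**Proof of (2).** FD inserts each arriving row into a zero row of $B$. It then subtracts $\delta=\sigma_m(B)^2$ from all $m$ squared singular values. The discarded rows are $\sqrt\delta$ times the $m$ right singular vectors. Hence $A^\top A=B^\top B+R$, with $\|R\|\le\sum\delta$ and $\operatorname{tr}R=m\sum\delta$.

Evaluate the trace in an eigenbasis of $A^\top A\succeq R$. This gives $m\sum\delta\le k\sum\delta+\Delta_k$, so $\sum\delta\le b\gamma$. ∎

We use two published inequalities.

**Fact 1** (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization and dilation). *For independent centred $n_1\times n_2$ matrices $M_i$ and $u\ge2+2\log(n_1+n_2)$,*
$$\Big\|\sum M_i\Big\|_{L^u}\le C\sqrt u\,\max\Big\{\Big\|\sum\mathbb EM_iM_i^\top\Big\|,\Big\|\sum\mathbb EM_i^\top M_i\Big\|\Big\}^{1/2}+Cu\,\big\|\max_i\|M_i\|\big\|_{L^u}.$$

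**Fact 2** (Ricard and Xu, 2016). *If $u\ge2$ and complex random variables satisfy $\mathbb E[\xi'\mid\xi]=0$, then $\|\xi+\xi'\|_{L^u}^2\le\|\xi\|_{L^u}^2+(u-1)\|\xi'\|_{L^u}^2$.*

All dimensions and numbers of summands below are $d^{O(1)}$. The maximum in Fact 1 therefore costs only a constant factor. The next lemma is a standard matrix product bound; compare Cohen et al. (2016).

**Lemma 4.** *For a sign sketch $\Phi$ with $\ell$ rows and fixed $W,Y$, the following hold in $L^u$:*
$$\|W^\top(\Phi^\top\Phi-I)Y\|\lesssim\frac{\|W\|\|Y\|_F+\|W\|_F\|Y\|}{\sqrt\ell}+\frac{\|W\|_F\|Y\|_F}{\ell},$$
$$\|\Phi W\|_F\lesssim\|W\|_F,\qquad \|\Phi W\|\lesssim\|W\|+\|W\|_F/\sqrt\ell .$$

*Proof.* Let $g$ be an unscaled row. Its moments up to order $2u$ are those of independent signs. Khintchine's inequality gives $\|W^\top g\|_{L^{2u}}\le\sqrt{2u}\|W\|_F$, which proves the second bound.

For the first, apply Fact 1 to the centred versions of $W^\top gg^\top Y/\ell$. The variances are controlled by $\mathbb E\|Y^\top g\|^2(g^\top Wv)^2\le3\|Y\|_F^2\|Wv\|^2$ and its counterpart with $W,Y$ exchanged. The maximum is controlled by the Khintchine bound.

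The third bound follows from the first with $Y=W$. ∎

## Appendix B: The Asymmetric Sketch: Theory

We reveal the randomness in the order $Q$, $\Theta$, $(\Phi_j)$, $(\Psi_l)$, $(\Psi'_l)$, and condition on earlier estimates. By Markov's inequality, twice an $L^u$ bound fails with probability at most $2^{-u}\le d^{-20}$. We use $O(d^2)$ such events in total.

### B.1 Proof of Lemma 1

**Sampling.** Let $E_0=QQ^\top-R$. The matrices $q_lq_l^\top$ are independent, with mean $R/s$ and norm at most $\rho$. Also $\|H^{-1/2}RH^{-1/2}\|\le\bar b$. Apply Fact 1 with and without conjugation by $H^{-1/2}$. The variances are at most $\rho\bar b$ and $\rho b$ respectively, so
$$\|H^{-1/2}E_0H^{-1/2}\|\lesssim\lambda,\qquad\|H^{-1/2}Q\|^2\lesssim\bar b,\qquad\|Q\|^2\lesssim b. \tag{4}$$

**The projectors.** Apply Lemma 4 to $\Theta$ with $W=Y=Q(Q^\top Q+\theta I)^{-1/2}$. This matrix has norm at most $1$ and squared Frobenius norm at most $\rho s/\theta$. For a suitable $\theta\lesssim\rho$ the error is at most $1/2$, which gives $Q^\top Q\preceq2\Gamma+\theta I$.

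Since $\operatorname{tr}\Gamma\lesssim\rho s$, the $i$th eigenvalue of $\Gamma$ is $\lesssim\rho s/i$. Therefore
$$\|Q\Pi_j\|^2\lesssim2^j\rho,\qquad\operatorname{rank}\Pi_j\le2^{-j}s. \tag{5}$$
For $j=L$ the norm bound comes instead from (3) and (4).

**Column noise.** Write $U=FQ+Z$ and $V=FQ+Z'$. Lemma 4 gives $\|Fq_l\|^2\lesssim\rho$ for all $l$. The columns of $Z$ and $Z'$ are independent and centred. By Lemma 4, each such column $z_l$ satisfies
$$\|Y^\top z_l\|_{L^u}\lesssim\sqrt{\rho/s}\,\|Y\|_F\qquad\text{for every fixed }Y. \tag{6}$$

This has two consequences. First, apply Fact 1 to $Y^\top Z=\sum_lY^\top z_le_l^\top$. The variances are $\lesssim\rho\|Y\|^2$ and $\lesssim(\rho/s)\|Y\|_F^2$, so
$$\|Y^\top Z\|\lesssim\sqrt\rho\qquad\text{for a fixed test matrix }Y. \tag{7}$$

Second, Fact 2 gives $\|e_i^\top Zv\|_{L^u}\lesssim\sqrt{\rho/s}$ for fixed unit $v$. Sum the squares over the $2^js$ coordinates of $J_j$ and an orthonormal basis of the range of $\Pi_j$. By (5), $\|J_jZ\Pi_j\|_F^2\lesssim\rho s$. Since also $\|FQ\|_F^2\lesssim\rho s$, we obtain $\|X\|_F^2\lesssim\rho s$.

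**The left factor.** Because $F^\top J_jF=\Phi_j^\top\Phi_j$ and $\sum_j\Pi_j=I$,
$$W^\top N=\sum_jW^\top(\Phi_j^\top\Phi_j-I)Q\Pi_j+\sum_j(J_jFW)^\top Z\Pi_j .$$
By Lemma 4 and (5), the $j$th term of the first sum has norm
$$\lesssim\frac{\sqrt{\rho s}+\sqrt s\sqrt{2^j\rho}}{\sqrt{2^js}}+\frac{\sqrt s\sqrt{\rho s}}{2^js}\le3\sqrt\rho .$$
By Lemma 4, $J_jFW$ is a test matrix, so (7) bounds each term of the second sum. There are $O(\log d)$ terms. ∎

### B.2 Proof of Lemma 2

Consider any function $\psi=\sum_{S\subseteq[s]}\langle c_S,\bigotimes_{l\in S}z_l\rangle$ that is affine in each column. We claim
$$\|\psi\|_{L^u}^2\le\sum_S(u\sigma^2)^{|S|}\|c_S\|^2, \tag{8}$$
where $\|c_S\|$ is the Euclidean norm of the coefficient tensor. Write $\psi=\psi_0+z_s^\top v$, where $\psi_0$ and $v$ depend on the other columns. Fact 2 and the triangle inequality in $L^{u/2}$ give
$$\|\psi\|_{L^u}^2\le\|\psi_0\|_{L^u}^2+u\sigma^2\sum_i\|v_i\|_{L^u}^2 .$$
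Induction on $s$ proves (8).

Now take
$$\psi(z)=\det(I-Z^\top K(z))-1=\sum_{S\ne\emptyset}(-1)^{|S|}\det(Z_S^\top K_S),$$
where subscripts select columns. The coefficient tensor for $S$ has squared norm $|S|!\det(K_S^*K_S)$. By Hadamard's inequality this is at most $|S|!\prod_{l\in S}\|K_l\|^2$. These products sum to at most $\|K\|_F^{2j}$ over $|S|=j$. Hence, for $|z|\ge\beta$,
$$\|\psi(z)\|_{L^u}^2\le\sum_{j\ge1}25^{-j}<1/16 .$$

The function $w\mapsto\psi(\beta/w)$ is holomorphic on the closed unit disc, so $|\psi(\beta/w)|^u$ is subharmonic. The Poisson kernel is at most $3$ on $|w|\le1/2$. Thus $\mathbb E\sup_{|z|\ge2\beta}|\psi(z)|^u\le3\cdot4^{-u}$, and Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorem 1

Let $\beta=\varepsilon/4$. None of the factors hidden by $\lesssim$ below depends on the constant $C$ in $\varepsilon$, which we choose last.

Put $G=(F^\dagger)^\top$. Then $\|G\|\le1$ because $F^\top F\succeq I$, and $GF^\top$ is an orthogonal projector. The error of the sketch is
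$$E=\tilde H-H=E_0+NQ^\top+(Q+N)Z'^\top G .$$
We subtract these three terms from $zH$ in turn, for complex $|z|\ge\beta$.

**Step 1: the sampling error.** By (4), $H_z=zH-E_0$ is invertible and
$$\|H^{1/2}H_z^{-1}H^{1/2}\|\le2/|z|. \tag{9}$$
The following are test matrices, and none depends on $z$:
$$W_1=I-H^{-1},\qquad W_2=H^{-1}Q/\sqrt{\bar b},\qquad W_3=H^{-1}E_0H^{-1/2}/\lambda .$$
Their norms are $\lesssim1$ by (4) and $H\succeq I$. Their Frobenius norms are controlled as follows.

- Weyl's inequality and (2) give $\operatorname{tr}W_1\le m+\operatorname{tr}R\le2s$.
- $W_2$ has only $s$ columns.
- $W_3$ has nuclear norm at most $2\rho s/\lambda\le2s$.

Lemma 1 thus applies to all three. Using (4), (9) and the identity
$$zH_z^{-1}N=H^{-1}N+\lambda H_z^{-1}H^{1/2}W_3^\top N,$$
we obtain, simultaneously for all $|z|\ge\beta$,
$$\|Q^\top H_z^{-1}N\|\lesssim\lambda/|z|,\qquad\|zH_z^{-1}N-N\|\lesssim\sqrt\rho. \tag{10}$$

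The second matrix in (10) has $s$ columns. Also $\|GN\|_F\le\|X\|_F+\|Q\|_F\lesssim\sqrt{\rho s}$, since $N=F^\top X-Q$. Together with (4) and (9), these facts give
$$\|GH_z^{-1}N\|_F+\|GH_z^{-1}Q\|_F\lesssim\frac{\sqrt{\rho s}}{|z|},\qquad\|Q^\top H_z^{-1}(Q+N)\|\lesssim\frac{\bar b}{|z|}. \tag{11}$$

**Step 2: the left noise.** For large $C$, the first norm in (10) is at most $1/2$. Then $T_z=H_z-NQ^\top$ is invertible, with
$$T_z^{-1}=H_z^{-1}+H_z^{-1}N(I-Q^\top H_z^{-1}N)^{-1}Q^\top H_z^{-1}. \tag{12}$$
Define $K(z)=GT_z^{-1}(Q+N)$. By (11) and (12),
$$\|K(z)\|_F\lesssim\frac{\sqrt{\rho s}}{|z|}\Big(1+\frac{\bar b}{|z|}\Big).$$

**Step 3: the right noise.** The function $K$ does not depend on $(\Psi'_l)$, and
$$\det(zH-E)=\det T_z\cdot\det(I-Z'^\top K(z)).$$
By (6), $Z'$ meets the moment condition of Lemma 2 with some $\sigma\lesssim\sqrt{\rho/s}$. Moreover, by (3),
$$\sigma\|K(z)\|_F\lesssim\frac\rho{|z|}+\frac{\rho\bar b}{|z|^2}\le\frac{2\lambda}\beta .$$
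Choose $C$ so that $\sqrt u\,\sigma\|K(z)\|_F\le1/10$. Lemma 2 shows that $zH-E$ is invertible for all $|z|\ge2\beta$.

Thus $M=H^{-1}E$ has spectral radius less than $2\beta\le1/2$. It follows that $\tilde H=H(I+M)$ is invertible. The matrix $I-\tilde H^{-1}H=(I+M)^{-1}M$ then has spectral radius at most $4\beta=\varepsilon$.

**Step 4: finitely many iterations.** Apply Lemma 2 also to every $K+\zeta e_ie_l^\top$, where $\zeta=1/(10\sqrt u\sigma)$. The ratio of the new determinant to the old one is
$$1-\zeta\big[(I-Z'^\top K)^{-1}Z'^\top\big]_{li},$$
and has modulus at most $3$. So, for $|z|\ge2\beta$, each entry of $(I-Z'^\top K)^{-1}Z'^\top$ has modulus $\lesssim\sqrt{\rho/s}$.

This matrix therefore has norm at most $d^{O(1)}\sqrt\rho$. So do $Q$, $N$ and $Z'$, by (3), (6), Lemma 1 and $\|F\|\lesssim\sqrt d$. Combine $\rho\le|z|$ with (12) and
$$(zH-E)^{-1}=T_z^{-1}+T_z^{-1}(Q+N)(I-Z'^\top K)^{-1}Z'^\top GT_z^{-1}.$$
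We obtain $\|(zH-E)^{-1}\|\le d^{O(1)}/|z|$ and $\|E\|\le d^{O(1)}\rho$. By a Neumann series, the first bound survives a perturbation of $E$ of norm $\lambda d^{-C}$, which gives Remark 1.

Finally, $(zI-M)^{-1}=z^{-1}\big(I+(zH-E)^{-1}E\big)$ has norm at most $d^{O(1)}/|z|$. Hence
$$(I-\tilde H^{-1}H)^t=\frac1{2\pi i}\oint_{|z|=2\beta}\Big(\frac z{1+z}\Big)^t(zI-M)^{-1}\,dz$$
has norm at most $d^{O(1)}\varepsilon^t$. ∎

## Appendix C: Lower Bounds: Theory

Auxiliary notation is local to this appendix. For each input distribution we fix the algorithm's seed by averaging. The *transcript* lists the memory states at the ends of segments. The inputs producing a given transcript, or a given prefix of one, form a product set over the segments.

### C.1 Proofs of Lemma 3 and Theorem 2

**Lemma 3.** Sum the series for $\log(1-\mu)$ over the eigenvalues $\mu$ of $I-PH$:
$$\log\det H=-\log|\det P|-\sum_{j\ge1}\operatorname{tr}\big[(I-PH)^j\big]/j .$$
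The constant and the terms with $j<p$ form $g_P$. The remainder has modulus at most $2d\varepsilon^p/p\le d\varepsilon^p$. ∎

**Theorem 2.** We may assume $\varepsilon\le1/2$. For part (a) let $p=1$, and for part (b) let $p=2\lceil\log_2d\rceil$. Set $r=4pm\le d/2$ and $q=\min\{mb/r,1\}/(2p)$.

By volume, the spectral unit ball of $\mathbb R^{r\times(d-r)}$ contains at least $2^{r(d-r)}\ge2^{pmd+1}$ matrices at pairwise distance at least $1/2$. For such a matrix $Z$, put $A_Z=\sqrt q\,[I_r,\ Z]$.

Any stream of $p$ such segments has $\|A\|_F^2\le mb$ and $I\preceq H\preceq2I$. For $Z\ne Z'$, the matrix $D=A_{Z'}^\top A_{Z'}-A_Z^\top A_Z$ contains the block $q(Z'-Z)$, so $\|D\|\ge q/2$.

(a) For uniform $Z$, some seed succeeds on more than $2^{md}$ inputs. Two of them, with Hessians $H$ and $H'$, share the output $P$. By symmetry, $(1-\varepsilon)H^{-1}\preceq P\preceq(1+\varepsilon)H^{-1}$, and likewise for $H'$. Therefore
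$$\frac q2\le\|H'-H\|\le\frac{4\varepsilon}{1-\varepsilon}\le8\varepsilon .$$

(b) Run the algorithm on $p$ copies of $A_Z$. Some $Z\ne Z'$ have the same transcript, so all mixtures of these two streams give the same $P$. Their Hessians are $H_x=H_0+xD$ for $x=0,\dots,p$.

By Lemma 3, the $p$th forward difference of $x\mapsto\log\det H_x$ has modulus at most $2^pd\varepsilon^p$. By the mean value theorem for differences, it equals the $p$th derivative at some $x\in[0,p]$, namely
$$-(p-1)!\,\operatorname{tr}\big[(H_x^{-1/2}DH_x^{-1/2})^p\big].$$
Since $p$ is even, this has modulus at least $(p-1)!\,(q/4)^p$. Taking $p$th roots gives $\varepsilon\ge cpq$. ∎

### C.2 The Hard Instances

Let $p\ge3$ and $h=\lfloor p/2\rfloor$, and let $C_0$ be a large integer constant. Set
$$\tau=\min\{mb,\sqrt{md}\},\qquad r=C_0^2p^5\lceil\max\{m,\tau\}\rceil,\qquad D=\max\{\lceil C_0p^4md/r\rceil,\ C_0pr\},$$
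$$q=\frac\tau{2pr},\qquad a=\frac q{1+2q},\qquad\eta=\sqrt{r/D}.$$
Then
$$rD\ge C_0p^4md,\qquad\eta^2\le\frac1{C_0p},\qquad a\le q\le\frac1{C_0p}. \tag{13}$$
If $m\le d/p^C$ for large $C$, then $p(D+r)\le d$. Also $r\le p^{O(1)}\sqrt{md}$, and hence $D\le p^{O(1)}md/r$. It follows that
$$a\sqrt\eta\ge\frac{\tau}{p^{O(1)}\max\{m,\tau\}^{1/2}(md)^{1/4}}=\frac{\min\{\lambda,1\}}{p^{O(1)}}. \tag{14}$$

Let $G_1,\dots,G_p\in\mathbb R^{r\times D}$ have independent $N(0,1/D)$ entries. Let $Y_i=(G_iG_i^\top)^{-1/2}G_i$, which has orthonormal rows.

Reserve disjoint *wide* blocks of $D$ columns and *narrow* blocks of $r$ columns. Segment $i$ has $r$ rows. It contains $\sqrt q\,Y_i$ in wide block $\lceil i/2\rceil$, contains $\sqrt q\,I_r$ in narrow block $\lfloor i/2\rfloor$, and is zero elsewhere. When $p$ is even, identify narrow blocks $0$ and $h$. Then $\|A\|_F^2=\tau\le mb$, and
$$I+AA^\top=(1+2q)(I+aJ).$$

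Here $J$ is the block adjacency matrix of a cycle if $p$ is even, and of a path if $p$ is odd. The $h$ *random edges* carry $J_{2j-1,2j}=W_j:=Y_{2j-1}Y_{2j}^\top$, and the other edges carry $I_r$. In particular $\|J\|\le2$. The *weight* of a walk is the product of its blocks.

**Lemma 5.** *(a) If $\phi$ is multilinear in its $p$ arguments, with scalar or vector values, then $\|\phi(Y)-\phi(G)\|_{L^2}^2\le(2/C_0)\|\phi(G)\|_{L^2}^2$.*

*(b) Suppose a walk of weight $\Omega$ crosses every random edge, and crosses $w$ of them more than once. Then $\|\Omega e_1\|_{L^2}\le5^w\eta^h$. Also $\|\operatorname{tr}\Omega\|_{L^2}\le5^w\eta^h$ if $w<h$, and $\|\operatorname{tr}\Omega\|_{L^2}\le r5^h\eta^h$ always.*

*Proof.* (a) Rotation invariance gives $\mathbb E[G_i\mid Y_i]=\kappa Y_i$ for a scalar $\kappa$. We have
$$2(1-\kappa)r=\mathbb E\|G_i-Y_i\|_F^2\le\mathbb E\|G_iG_i^\top-I\|_F^2=r(r+1)/D,$$
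so $0\le1-\kappa\le\eta^2$. As vectors, $G_i$ and $Y_i$ each have covariance $I/D$, and their cross-covariance is $\kappa I/D$. The squared distance in (a) is therefore $2(1-\kappa^p)\|\phi(G)\|_{L^2}^2$. Now use (13).

(b) The $W_j$ are independent contractions with uncorrelated centred entries of variance $1/D$. The matrix $G_{2j-1}Y_{2j}^\top$ is an $r\times r$ Gaussian matrix, whose mean squared norm is at most $5\eta^2$. Jensen's inequality and $\kappa\ge1/2$ give $\mathbb E\|W_j\|^2\le25\eta^2$.

Condition on the edges crossed repeatedly, and let $l=h-w$. Write $\Omega=M_0W_{(1)}M_1\cdots W_{(l)}M_l$, where the $W_{(i)}$ are the remaining random blocks or their transposes. Then
$$\mathbb E\|\Omega e_1\|^2=D^{-l}\|M_le_1\|^2\prod_{i<l}\|M_i\|_F^2 .$$
For $l\ge1$ we also have
$$\mathbb E(\operatorname{tr}\Omega)^2=D^{-l}\|M_lM_0\|_F^2\prod_{0<i<l}\|M_i\|_F^2 .$$
Both are at most $\eta^{2l}\prod_i\|M_i\|^2$. The last product is at most the product of $\|W_j\|^2$ over the repeated edges, whose mean is at most $(5\eta)^{2w}$. For the trace with $l=0$, use $|\operatorname{tr}\Omega|\le r\|\Omega\|$. ∎

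The next lemma says that a short transcript removes little variance from a segment.

**Lemma 6.** *Let $g$ be a standard Gaussian vector in $\mathbb R^{rD}$, and let the random variable $\mathcal T$ have at most $p^2md$ bits. Let $\Lambda$ be the positive part of $I-\operatorname{Cov}(g\mid\mathcal T)$. Then $0\preceq\Lambda\preceq I$ and*
$$\Big\|\frac{\operatorname{tr}\Lambda}{rD}\Big\|_{L^2}\le\frac2{p\sqrt{C_0}} .$$

*Proof.* Let $\mu_j$ be the eigenvalues of the conditional covariance. Gaussians maximize entropy for a given covariance. So the relative entropy of the conditional law with respect to $N(0,I)$ is at least
$$\tfrac12\sum_j(\mu_j-1-\ln\mu_j)\ge\tfrac14\sum_j(1-\mu_j)_+^2\ge\frac{(\operatorname{tr}\Lambda)^2}{4rD}.$$
Its mean is the mutual information between $g$ and $\mathcal T$, which is at most $p^2md$. Apply (13). ∎

### C.3 Proof of Theorem 3

Assume $\varepsilon\le1/2$, and use the cycle with $p=2h=2\lfloor(\ln d)/10\rfloor$.

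**Expanding the determinant.** We have
$$\log\det H=\log\det(I+AA^\top)=pr\log(1+2q)-\sum_{\ell\ge2\text{ even}}a^\ell\operatorname{tr}(J^\ell)/\ell .$$
Expand each trace over closed walks. The resulting series converges absolutely. Collect in $f_0$ the constant and all walks that miss a random edge. Each term of $f_0$ omits some $G_i$.

A remaining walk of length $p+2j<2p-2$ must wind exactly once around the cycle, with $j$ backward steps. There are at most $2p(2p)^j$ such walks, and each repeats at most $j<h$ edges. The $2p$ walks with $j=0$ contribute $-2a^p\operatorname{tr}(W_1\cdots W_h)$.

For every length $\ell\ge2p-2$ there are at most $p2^\ell$ walks. By Lemma 5(b), the walks with $j\ge1$ and the long walks together contribute $L^2$ norm at most
$$2a^p\eta^h\Big(\sum_{j\ge1}(10pa^2)^j+d\,9^pa^{p-2}\Big).$$
By (13) and the choice of $p$, the bracket is arbitrarily small for large $C_0$ and $d$. Lemma 5(a) now gives
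$$\log\det H=f_0-2a^p\eta^h(\phi+e),\qquad\phi=\eta^{-h}\operatorname{tr}(G_1G_2^\top\cdots G_{p-1}G_p^\top), \tag{15}$$
with $\|\phi\|_{L^2}=1$ and $\|e\|_{L^2}\le0.1$.

**A cube with one output.** Given the transcript $\mathcal T$, the $G_i$ are independent. Draw conditionally independent copies $G'_i$. Each of the $2^p$ mixtures has transcript $\mathcal T$ and, marginally, the original distribution. Let $\mathcal S$ be the event that the common output $P$ succeeds on all mixtures. Then $\Pr(\mathcal S^c)\le2^p/d$.

Let $\partial$ denote the alternating sum over the mixtures. It annihilates $f_0$. It also annihilates $g_P(H)$, because $H$ is additive over segments and $g_P$ has degree less than $p$. By Lemma 3 and (15),
$$2a^p\eta^h|\partial\phi+\partial e|\le2^pd\varepsilon^p\qquad\text{on }\mathcal S. \tag{16}$$

**The difference is large.** Write $\phi=\langle\omega,g_1\otimes\cdots\otimes g_p\rangle$, where $g_i=\sqrt D\operatorname{vec}G_i$ and $\|\omega\|=1$. Let $\Sigma_i=\operatorname{Cov}(g_i\mid\mathcal T)$ and $\Lambda_i=(I-\Sigma_i)_+$. With $\Lambda_i$ acting on the $i$th tensor factor,
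$$\bigotimes_i\Sigma_i\succeq\bigotimes_i(I-\Lambda_i)\succeq I-\sum_i\Lambda_i .$$

The $rD$ slices of $\omega$ along factor $i$ have equal norms. They also have disjoint supports, since in each monomial the two neighbouring entries determine the entry of $G_i$. Thus $\langle\omega,\Lambda_i\omega\rangle=\operatorname{tr}\Lambda_i/(rD)$. By Lemma 6,
$$\mathbb E(\partial\phi)^2=2^p\,\mathbb E\Big\langle\omega,\Big(\bigotimes_i\Sigma_i\Big)\omega\Big\rangle\ge2^p\big(1-2/\sqrt{C_0}\big)\ge(0.9\cdot2^h)^2 .$$

Conditionally on $\mathcal T$, differencing in one segment at most doubles a second moment. Hence $\|\partial e\|_{L^2}\le0.1\cdot2^h$.

By Gaussian hypercontractivity, a polynomial of degree $p$ has $L^4$ norm at most $3^{p/2}$ times its $L^2$ norm. So, for large $d$,
$$\|\partial\phi\,\mathbf 1_{\mathcal S^c}\|_{L^2}\le2^p3^h(2^p/d)^{1/4}=2^h(72^p/d)^{1/4}\le0.1\cdot2^h .$$

Consequently $\|(\partial\phi+\partial e)\mathbf 1_{\mathcal S}\|_{L^2}\ge0.7\cdot2^h$. By (16), $\varepsilon\ge a\sqrt\eta\,d^{-1/p}/\sqrt2$. Since $d^{1/p}=O(1)$, inequality (14) completes the proof. ∎

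### C.4 Proof of Theorem 4

Use the path with $p=t+1=2h+1$. Stream the segments in the order $p,p-1,\dots,1$. Let $y$ equal $e_1$ on segment $1$ and zero elsewhere. Then $x^\star=A^\top(I+AA^\top)^{-1}y$ has norm at most $\|A\|\le2\sqrt q$.

**The solution contains a matrix product.** Put $X_i=G_i^\top$ for odd $i$ and $X_i=G_i/\eta$ for even $i$. The matrix $X_i$ has $d_i\in\{D,r\}$ rows and entries of variance $1/d_i$. Define $v_0=e_1$ and $v_i=X_iv_{i-1}$. Then
$$\mathbb E\|v_i\|^2=1,\qquad\mathbb E\|v_i\|^4=\prod_{j\le i}(1+2/d_j)=1+O(1/C_0). \tag{17}$$

The last wide block of $x^\star$ is
$$\frac{\sqrt q}{1+2q}\,Y_p^\top\sum_{j\ge0}a^{t+2j}(J^{t+2j})_{p1}e_1=\frac{\sqrt q\,a^t\eta^h}{1+2q}\,(v_p+e), \tag{18}$$
where this equation defines $e$. There are at most $\binom{t+2j}j\le(6t)^j$ walks of length $t+2j$ between the endpoints, and each repeats at most $j$ edges. Lemma 5 gives
$$\|e\|_{L^2}\le\sqrt{2/C_0}+\sum_{j\ge1}(30ta^2)^j=O(C_0^{-1/2}).$$

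**The product stays unknown.** Let $\mathcal T_i$ be the transcript just before segment $i$ is read in pass $i$, and let $\mathcal T_p$ be the full transcript. Let $\Lambda_i$ be the matrix of Lemma 6 for $\sqrt{d_i}\operatorname{vec}X_i$ given $\mathcal T_i$. Then $\Lambda_1=0$.

Segment $i+1$ is not read between $\mathcal T_i$ and $\mathcal T_{i+1}$. By the product property, $\Lambda_{i+1}$ is therefore a function of $\mathcal T_i$.

Put $\Lambda_i[v]=(v^\top\otimes I)\Lambda_i(v\otimes I)$, and define the symmetric matrix $\bar\Lambda_i$ by $v^\top\bar\Lambda_iv=\operatorname{tr}\Lambda_i[v]/d_i$. Then $0\preceq\bar\Lambda_i\preceq I$ and $\operatorname{tr}\bar\Lambda_i=\operatorname{tr}\Lambda_i/d_i$. Conditional independence of the segments gives
$$\operatorname{Cov}(v_i\mid\mathcal T_i,X_1,\dots,X_{i-1})\succeq\big(\|v_{i-1}\|^2I-\Lambda_i[v_{i-1}]\big)/d_i. \tag{19}$$

Let $\delta_i=\mathbb E\,v_{i-1}^\top\bar\Lambda_iv_{i-1}$. Take the trace of (19) against $I-\bar\Lambda_{i+1}$, which is fixed under the conditioning. Since $d_id_{i+1}=rD$,
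$$1-\delta_{i+1}=\mathbb E\,v_i^\top(I-\bar\Lambda_{i+1})v_i\ge1-\delta_i-\mathbb E\Big[\|v_{i-1}\|^2\,\frac{\operatorname{tr}\Lambda_{i+1}}{rD}\Big].$$
Cauchy–Schwarz, (17) and Lemma 6 now give $\delta_p\le4/\sqrt{C_0}$.

By the trace of (19) at $i=p$, the conditional mean of $v_p$ has mean squared norm at most $\delta_p$. Hence every unit vector $w$ determined by the transcript satisfies
$$\mathbb E\langle w,v_p\rangle\le2C_0^{-1/4}. \tag{20}$$

**Conclusion.** Suppose $\varepsilon\le a^t\eta^h/40$. Divide the last wide block of $\hat x$ by the scalar on the right of (18), obtaining $\hat v$. On success, $\|\hat v-v_p-e\|\le0.06$.

For large $C_0$, (17) and the bound on $e$ show that, with probability at least $0.66$, both $\|\hat v-v_p\|\le0.1$ and $\|v_p\|\ge0.99$. Take $w=\hat v/\|\hat v\|$, or any fixed unit vector if $\hat v=0$. On this event $\langle w,v_p\rangle\ge0.98$. Using Cauchy–Schwarz on the complement,
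$$\mathbb E\langle w,v_p\rangle\ge0.66\cdot0.98-\sqrt{0.34}>0.06 .$$
This contradicts (20) for large $C_0$. Thus $\varepsilon>(a\sqrt\eta)^t/40$, and (14) completes the proof. ∎
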